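\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\Ab}{{\bf A}}
\newcommand{\Fb}{{\bf F}}
\newcommand{\Ib}{{\bf I}}
\newcommand{\xb}{{\bf x}}
\newcommand{\sbb}{{\bf s}}
\newcommand{\vb}{{\bf v}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\spark}{\operatorname{spark}}
\newcommand{\sm}[1]{\sigma_{\min}^{(#1)}}
\newcommand{\eps}{\varepsilon}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\title{On the stability of spike-and-sine decompositions\\ up to the uniqueness limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let a signal have a $k$-sparse decomposition over a dictionary $\Ab$. Babaie-Zadeh and Jutten showed that if $2k<\spark(\Ab)$, it can be recovered from noisy data with an error proportional to $1/\sm{2k}$, where $\sm{\ell}$ is the least singular value of any $\ell$ atoms. Their theorem does not say how large this factor is. We study it for the dictionary of spikes and sines on an arbitrary finite abelian group of order $n$. Here the classical estimate stops at $\ell=2\sqrt n$, while the spark depends on the divisors of $n$ and can be much larger.

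We prove that if $\ell<\spark(\Ab)$ and $\ell\le L\sqrt n$, then $\sm{\ell}$ equals $\sqrt{1-\ell/\spark(\Ab)}$ up to a factor depending only on $L$. We do not determine this factor, but we show that the restriction on $\ell/\sqrt n$ is necessary. Consequently, {\em noise amplification stays bounded if and only if $k/\sqrt n$ stays bounded and $2k/\spark(\Ab)$ stays below a constant less than one}. When $n$ is a power of two, we compute $\sm{\ell}$ exactly over the whole uniqueness range. The main tool is a stable form of Meshulam's uncertainty inequality whose constant does not depend on the group.
\end{abstract}

\begin{IEEEkeywords}
Sparse decomposition, stability, spark, spikes and sines, uncertainty principle, Fourier submatrices.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{L}{et} $G$ be an abelian group of order $n\ge2$, and let $\Fb$ be the unitary matrix whose columns are its normalized characters. The $n\times 2n$ matrix $\Ab=[\Ib,\Fb]$ is the dictionary of `spikes and sines' on $G$. Cyclic groups give the Dirac--Fourier dictionary, and $G=\Z_2^r$ gives the Dirac--Walsh dictionary. The coherence of $\Ab$ is $M=1/\sqrt n$, the least possible for two orthonormal bases. Coefficients are complex throughout.

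Three questions can be asked about a $k$-sparse decomposition over $\Ab$:
\begin{enumerate}
\item {\bf Uniqueness:} For which $k$ does the signal determine it?
\item {\bf Stability:} Is the error caused by noise at most proportional to the noise level?
\item {\bf Uniform stability:} How does the constant of proportionality behave as the dimension grows, and as $k$ approaches the uniqueness limit?
\end{enumerate}

The first two have known answers, and this paper is about the third. Section~\ref{sec:problem} recalls the earlier results and explains what is added here. Section~\ref{sec:main} contains the main theorems. The general lower bound is derived from a weighted inequality, which is proved in Section~\ref{sec:general}.

\section{Problem statement}\label{sec:problem}
\subsection{Uniqueness?}
The spark of a dictionary is the size of its smallest linearly dependent set of atoms. A $k$-sparse decomposition is the unique sparsest one when $2k<\spark(\Ab)$~\cite{DE}. For spikes and sines, the spark follows from an uncertainty principle.

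\medskip
\begin{theorem}[Tao \cite{Tao} for prime $n$; Meshulam \cite{Mesh}]\label{th:mesh}
For every nonzero function $f$ on $G$, the point $(\|f\|_0,\|\hat f\|_0)$ lies on or above the convex polygonal line with vertices $(d,n/d)$, where $d$ runs over the divisors of $n$. In particular, if $n$ is prime, then $\|f\|_0+\|\hat f\|_0\ge n+1$.
\end{theorem}
\medskip

Indicator functions of subgroups attain all the vertices. Hence
\begin{equation}\label{eq:spark}
\Delta\triangleq\spark(\Ab)=\min_{d\mid n}\,(d+n/d).
\end{equation}
This is $2\sqrt n$ only when $n$ is a square. If $n$ is an odd power of a prime $p$, for example, then $\Delta=(p+1)\sqrt{n/p}$.

\subsection{Stability against noise?}
Suppose that $\|\sbb_0\|_0\le k$ and $\|\xb-\Ab\sbb_0\|_2\le\eps$. For $\delta\ge\eps$, let $\hat\sbb$ solve
\[
(P_{0,\delta}):\qquad \text{minimize } \|\sbb\|_0\quad\text{subject to}\quad\|\xb-\Ab\sbb\|_2\le\delta .
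\]
Donoho, Elad and Temlyakov~\cite{DET} proved that
\begin{equation}\label{eq:det}
\|\hat\sbb-\sbb_0\|_2\le\frac{\delta+\eps}{\sqrt{1-M(2k-1)}}\qquad\text{if }2k<1+M^{-1}.
\end{equation}
Write $\sm{\ell}$ for the least singular value of any $\ell$ columns of $\Ab$. The next result removes the coherence condition. Its proof applies unchanged to complex dictionaries.

\medskip
\begin{theorem}[Babaie-Zadeh and Jutten {\cite[Theorem 4]{BJ}}]\label{th:bj}
If $2k<\spark(\Ab)$, then $\|\hat\sbb-\sbb_0\|_2\le(\delta+\eps)/\sm{2k}$.
\end{theorem}
\medskip

{\bf Remark.\ } It is standard that no estimator has worst-case error below $\eps/\sm{2k}$ (see, e.g.,~\cite{DN}). Take a $2k$-sparse $\vb$ with $\|\Ab\vb\|_2=2\eps$ and $\|\vb\|_2=2\eps/\sm{2k}$, and write it as a difference $\sbb_1-\sbb_2$ of $k$-sparse vectors. Both are consistent with the observation $\Ab(\sbb_1+\sbb_2)/2$. So what remains to be improved in Theorem~\ref{th:bj} is our knowledge of $\sm{2k}$.

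\subsection{Uniform stability?}
The argument of Donoho and Stark~\cite{DS} gives
\begin{equation}\label{eq:ds}
\big(\sm{\ell}\big)^2\ge1-\frac{\ell}{2\sqrt n};
\end{equation}
see also~\cite{GJ,Tropp}. For $2\sqrt n\le\ell<\Delta$, Theorem~\ref{th:mesh} says only that $\sm{\ell}\neq0$. Ghobber and Jaming~\cite{GJ} point out that Tao's proof gives no information on the stability constant, and that their quantitative method does not recover his range.

Much larger sets of atoms are well conditioned if they are chosen at random~\cite{Tropp}. In the opposite direction, Bandeira, Lewis and Mixon~\cite{BLM} use a discrete Gaussian to show that Tao's inequality is not numerically robust. On the real line, Nazarov~\cite{Naz} proved a quantitative uncertainty principle for all pairs of sets of finite measure. On the line, however, there are no exact dependencies, and thus no threshold corresponding to (\ref{eq:spark}).

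\subsection{Our contribution}
We show that for spikes and sines, (\ref{eq:det}) remains true with the coherence threshold replaced by the spark, at the cost of a factor depending only on an upper bound for $Mk$. This holds for every finite abelian group and up to the last index below the spark. Examples show that the rate at which the bound degenerates is exact, and that the dependence on $Mk$ cannot be removed. For $n=2^r$ we obtain an exact formula.

Like Meshulam, we descend through subgroups of prime index. The difficulty is that there may be $\log_2 n$ steps, so a constant cannot be lost at each of them. We prove that nothing is lost in the two critical situations, where the spikes lie almost in one coset or are almost equally distributed among the cosets. Every other situation reduces to a case with a strictly better value of a parameter, and this parameter can be improved only a bounded number of times.

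\section{The main theorems}\label{sec:main}
We use the following notation. In Section~\ref{sec:general} it will also be applied to $G=\Z$, with finite sets $S$, measurable sets $\Omega$, and square-summable functions.

\begin{itemize}
\item Every dual group $\hat G$ carries its Haar probability measure $\mu$, and $\hat f(\xi)=\sum_xf(x)\overline{\xi(x)}$. Thus $\|\hat f\|=\|f\|$ for the $L^2$ norms. The $L^2$ norm over a set $E$ is written $\|\cdot\|_E$.

\item For $S\subset G$ and $\Omega\subset\hat G$, let $P$ and $Q$ be the orthogonal projections onto functions supported in $S$ and functions with spectrum in $\Omega$. Put
\[
\lambda=\lambda_G(S,\Omega)=\|PQ\|^2,\qquad g=g_G(S,\Omega)=1-\lambda .
\]
Then $\lambda$ is the maximum of $\|\hat f\|_\Omega^2$ over unit vectors supported in $S$. It is also the maximum of $\|h\|_S^2$ over unit vectors with spectrum in $\Omega$. If $f$ is supported in $S$, then $|\hat f|^2\le|S|\,\|f\|^2$, and so
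\begin{equation}\label{eq:trace}
\lambda\le|S|\,\mu(\Omega).
\end{equation}
Since $\|P+Q\|\le1+\|PQ\|$, every function $f$ satisfies
\begin{equation}\label{eq:two}
\|f\|_{S^c}^2+\|\hat f\|_{\Omega^c}^2\ge(1-\sqrt\lambda)\|f\|^2\ge\tfrac12\, g\,\|f\|^2 .
\end{equation}

\item The Gram matrix of the spikes in $S$ and the sines in $\Omega$ has identity diagonal blocks and an off-diagonal block of norm $\sqrt\lambda$. Therefore
\begin{equation}\label{eq:gram}
\big(\sm{\ell}\big)^2=\min_{|S|+|\Omega|\le\ell}\big(1-\sqrt{\lambda}\big),\qquad \tfrac12\, g\le1-\sqrt\lambda\le g .
\end{equation}

\item Let $H\subset G$ have prime index $p$, with cosets $x_1+H,\dots,x_p+H$. Put $f_i(y)=f(x_i+y)$ for $y\in H$, and let $S_i=H\cap(S-x_i)$, $s_i=|S_i|$ and $s=|S|$. We order the cosets so that $s_1\ge\dots\ge s_p$.

Each $\omega\in\hat H$ has $p$ extensions to $G$, which form its {\em fiber}. If $\xi$ is one of them, the fiber consists of the $\xi\chi$ with $\chi$ a character of $G/H$, and
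\begin{equation}\label{eq:fiber}
\hat f(\xi\chi)=\sum_{i=1}^p\overline{\chi(x_i)}\;\overline{\xi(x_i)}\,\hat f_i(\omega).
\end{equation}
Thus, on a fiber, $\hat f$ is the transform on $\Z_p$ of a vector whose entries have moduli $|\hat f_i(\omega)|$. Let $t(\omega)$ be the number of points of $\Omega$ in the fiber, and let $\Omega[\tau]=\{\omega:t(\omega)>\tau\}$. Note that $\int t\,d\mu=p\,\mu(\Omega)$.
\end{itemize}

\medskip
\begin{theorem}[Stability up to the spark]\label{th:main}
For every $L>0$ there is $c(L)>0$ with the following property. For every finite abelian group of order $n\ge2$, and every $1\le\ell<\Delta$ with $\ell\le L\sqrt n$,
\begin{equation}\label{eq:lower}
\sm{\ell}\ge c(L)\sqrt{1-\ell/\Delta}.
\end{equation}
Conversely, for every such group and every $1\le\ell<\Delta$,
\begin{equation}\label{eq:upper}
\sm{\ell}\le\min\Big\{\sqrt{2(1-\ell/\Delta)},\ \ 2^{\,1-\ell^2/(40n)}\Big\}.
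\end{equation}
\end{theorem}
\medskip

{\bf Remark 1.\ } If $2k<\Delta$ and $2k\le L\sqrt n$, Theorem~\ref{th:bj} now gives
\[
\|\hat\sbb-\sbb_0\|_2\le\frac{\delta+\eps}{c(L)\sqrt{1-2k/\Delta}},
\]
while every estimator errs by at least $\eps/\sqrt{2(1-2k/\Delta)}$ on some input. Moreover, over any family of groups and sparsities, the optimal noise amplification is bounded {\em if and only if} $\sup k/\sqrt n<\infty$ and $\sup 2k/\Delta<1$.

\medskip
{\bf Remark 2.\ } If all prime factors of $n$ are at most $B$, some divisor lies between $\sqrt{n/B}$ and $\sqrt{Bn}$, so $\Delta\le2\sqrt{Bn}$. The theorem then covers the whole uniqueness range with a constant depending only on $B$. In particular, the factor $1/\sm{\Delta-1}$ in the generalized bound of~\cite[Theorem 5]{BJ} has exact order $n^{1/4}$ for fixed $B$.

\medskip
{\bf Remark 3.\ } Coherence and spark alone do not imply (\ref{eq:lower}). Let $n$ be a square, and replace $\Fb$ by a generic unitary matrix close to it. The coherence hardly changes and the spark becomes $n+1$, but $\sm{2\sqrt n}$ is arbitrarily small.

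\medskip
\begin{IEEEproof}[Proof of (\ref{eq:upper})]
Choose a subgroup $H$ of order $d\le n/d$ with $d+n/d=\Delta$. If $\ell<d$, the first bound exceeds one and is trivial. Otherwise let $S=H$, and let $\Omega$ consist of $\ell-d$ of the $n/d$ characters that are trivial on $H$. The corresponding block of $\Fb$ is constant, so $\lambda=d(\ell-d)/n$. Hence $g=(\Delta-\ell)d/n\le2(1-\ell/\Delta)$, and (\ref{eq:gram}) gives the first bound.

For the second, we may assume that $r=\lfloor\ell^2/(20n)\rfloor\ge1$. Choose subgroups $H_0\subset H_1$ of prime index $p$ with $|H_0|\le\sqrt n<|H_1|$. By (\ref{eq:spark}), $\ell<2n/|H_0|$ and $\ell<2|H_1|$. The integer $w=\lceil 8n/(|H_0|\ell)\rceil$ therefore satisfies
\[
w\le\frac{10n}{|H_0|\ell},\qquad rw\le\frac{\ell}{2|H_0|}<p .
\]
On $H_1/H_0\cong\Z_p$, let $u$ be the uniform probability vector on $\{0,\dots,w-1\}$, and let $\phi$ be its $r$-fold convolution. This plays the role of the Gaussian in~\cite{BLM}. We have $\|\phi\|^2\ge1/(rw)$, and $|\hat u(\xi)|\le p/(2w|\xi|)$ for $0<|\xi|\le p/2$. With $T=\{|\xi|\le p/w\}$, it follows that
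\[
\|\hat\phi\|_{T^c}^2\le4^{1-r}\|u\|^2\le r4^{1-r}\|\phi\|^2\le2^{1-r}\|\phi\|^2 .
\]
Lift $\phi$ to $H_1$ and extend it by zero to $G$. Its support has at most $rw|H_0|\le\ell/2$ points. All but a fraction $2^{1-r}$ of its spectral energy lies on the extensions to $G$ of the characters in $T$. Their number is at most
\[
\Big(\frac{2p}w+1\Big)\frac n{|H_1|}\le\frac\ell4+\frac{2n}\ell\le\frac\ell2 .
\]
Thus $(\sm{\ell})^2\le2^{1-r}\le2^{2-\ell^2/(20n)}$.
\end{IEEEproof}
\medskip

The lower bound (\ref{eq:lower}) is proved in Section~\ref{sec:general}. For powers of two, the descent through subgroups can be carried out exactly.

\medskip
\begin{theorem}[Exact stability constants for $n=2^r$]\label{th:dyadic}
Let $G$ be any abelian group of order $n=2^r$, and put $d=2^{\lfloor r/2\rfloor}$, so that $\Delta=d+n/d$. For $1\le\ell<\Delta$,
\[
\big(\sm{\ell}\big)^2=1-\sqrt{j(\ell-j)/n},\qquad j=\min\{d,\lfloor\ell/2\rfloor\}.
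\]
\end{theorem}
\medskip

{\bf Remark 4.\ } For even $r$ this follows from (\ref{eq:trace}); the new case is odd $r$. For $n=512$ we have $\Delta=48$. The bound (\ref{eq:det}) applies for $k\le11$, and (\ref{eq:ds}) for $k\le22$. At the uniqueness limit $k=23$, the amplification $1/\sm{46}$ is about $5.6$.

\medskip
\begin{IEEEproof}[Proof of Theorem~\ref{th:dyadic}]
We first show, by induction on $r$, that for {\em every} $d=2^i$ with $i\in\Z$,
\begin{equation}\label{eq:corner}
\lambda_G(S,\Omega)\le|S|\,\mu(\Omega)-\big(|S|-d\big)_+\Big(\mu(\Omega)-\frac1{2d}\Big)_+ .
\end{equation}
The right side is nondecreasing in $|S|$. By (\ref{eq:trace}) we may assume that $|S|>d$ and $\mu(\Omega)>1/(2d)$. This is impossible in the trivial group, which starts the induction.

Take $H$ of index two. By (\ref{eq:fiber}),
\[
2\|\hat f\|_\Omega^2\le\int_{\Omega[0]}\big(|\hat f_1|+|\hat f_2|\big)^2d\mu+\int_{\Omega[1]}\big(|\hat f_1|^2+|\hat f_2|^2\big)\,d\mu .
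\]
The triangle and Cauchy--Schwarz inequalities give $2\lambda\le A+B+C$, where
\[
A=\lambda_H(S_1,\Omega[0]),\quad B=\lambda_H(S_2,\Omega[0]),\quad C=\max_i\lambda_H(S_i,\Omega[1]).
\]
Put $x=s_1/d$, $y=s_2/d$, $u=d\cdot\mu(\Omega[0])$ and $v=d\cdot\mu(\Omega[1])$. Then $x+y>1$ and $u+v>1$, and (\ref{eq:corner}) will follow from
\[
A+B+C\le x+y+u+v-1 .
\]
We always have $A\le\min\{1,xu\}$, $B\le yu$ and $C\le xv$. If $x>1$, the induction hypothesis for $d$ gives $A\le u+\frac{x-1}2$ and $C\le v+\frac{x-1}2$. If $u>1$, the hypothesis for $d/2$ gives $A\le x+\frac{u-1}2$ and $B\le y+\frac{u-1}2$. There are four cases.
\begin{itemize}
\item If $x,u\le1$, the sum is at most $(x+y)(u+v)-yv$, and $yv\ge(x+y-1)(u+v-1)$.
\item If $x>1\ge u$, then $A+C\le u+v+x-1$ and $B\le y$.
\item If $u>1\ge x$, then $A+B\le x+y+u-1$ and $C\le v$.
\item If $x,u>1$, then $A\le1$, $B\le y+u-1$ and $C\le v+x-1$.
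\end{itemize}
Each gives the required bound, so (\ref{eq:corner}) holds.

Now let $d=2^{\lfloor r/2\rfloor}$ and $|S|+|\Omega|=\ell$. If $\ell\le2d$, then (\ref{eq:trace}) gives $n\lambda\le j(\ell-j)$. If $\ell>2d$, then $n=2d^2$ and at least one of $|S|,|\Omega|$ exceeds $d$. So (\ref{eq:corner}) gives
\[
n\lambda\le|S||\Omega|-(|S|-d)(|\Omega|-d)=d(\ell-d)=j(\ell-j).
\]
Equality is attained by $j$ points of a subgroup of order $d$ and $\ell-j$ characters trivial on that subgroup. The theorem follows from (\ref{eq:gram}).
\end{IEEEproof}

\section{A generalized stability theorem}\label{sec:general}
The induction for (\ref{eq:lower}) requires different weights on spikes and sines. Call a pair $a,b>0$ {\em admissible} for a finite group $G$ if
\[
ad+b/d\ge1\quad\text{for every divisor $d$ of }|G|.
\]
Call it admissible for $\Z$ if $b\ge1$.

\medskip
\begin{theorem}[Stable form of Meshulam's inequality]\label{th:general}
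For every $\gamma>0$ there is $c>0$ with the following property. If $G$ is a finite abelian group or $\Z$, and $(a,b)$ is admissible for $G$ with $ab\ge\gamma$, then for all $S$ and $\Omega$,
\begin{equation}\label{eq:general}
g_G(S,\Omega)\ge c\,\big(1-a|S|-b\,\mu(\Omega)\big).
\end{equation}
\end{theorem}
\medskip

{\bf Remark.\ } For finite $G$, admissible pairs correspond to the lines of negative slope that lie on or below the polygon in Theorem~\ref{th:mesh}. That theorem says that $g>0$ whenever the right side of (\ref{eq:general}) is positive. The case $G=\Z$ is an auxiliary step. It belongs to the circle of inequalities in~\cite{Naz}, and we claim no novelty for it.

\medskip
\begin{IEEEproof}[Proof of (\ref{eq:lower}) from Theorem~\ref{th:general}]
Put $\Delta'=\min\{\Delta,2L\sqrt n\}$, $a=1/\Delta'$ and $b=n/\Delta'$. This pair is admissible, and $ab\ge1/(4L^2)$. For $|S|+|\Omega|\le\ell$ we get $g\ge c(1-\ell/\Delta')\ge\frac c2(1-\ell/\Delta)$. Now apply (\ref{eq:gram}).
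\end{IEEEproof}
\medskip

Besides the prime case of Theorem~\ref{th:mesh}, the proof of Theorem~\ref{th:general} uses two published results.
\begin{itemize}
\item {\em The Tur\'an--Nazarov inequality}~\cite{Naz}. There is an absolute $C_0\ge1$ such that every trigonometric polynomial $\Phi$ with $s$ terms satisfies $\sup|\Phi|\le(C_0/\mu(E))^{s-1}\sup_E|\Phi|$ for every subset $E$ of the circle of positive measure.
\item {\em Rectification}~\cite{GR} (see also~\cite{BLR}). For all $C,\zeta>0$ there is $\alpha>0$ such that the following holds. If $p$ is prime, $R\subset\Z_p$, $|R|\le\alpha p$ and $|R-R|\le C|R|$, then $R$ lies in an arithmetic progression with at most $\zeta p$ terms.
\end{itemize}

\subsection{Two reductions without loss}
Let $H\subset G$ have prime index $p$. For $0<\gamma\le1/4$ and $ab\ge\gamma$, write
\[
X=a|S|,\qquad Y=b\,\mu(\Omega),\qquad\theta=1-X-Y,\qquad\eta=\gamma/32 .
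\]
In this subsection we assume that $\theta>0$, $\lambda\ge1/2$ and $0<c\le1/4$.

\medskip
\begin{lemma}[Spikes almost in one coset]\label{le:one}
Suppose that $a(s-s_1)\le\eta$ and $\theta\le\eta$. If (\ref{eq:general}) holds on $H$, with weights $(a,b)$, for $S_1$ and all subsets of $\hat H$, then $g_G(S,\Omega)\ge c\theta$.
\end{lemma}

\begin{IEEEproof}
Let $f$ be supported in $S$. Write $f=u+v$, where $u$ is its part on $x_1+H$. Put
\[
\theta_1=\theta+a(s-s_1)\le2\eta,\qquad \nu=(s-s_1)\mu(\Omega)\le a(s-s_1)/\gamma\le1/32 .
\]
On each fiber, $|\hat u|$ has the constant value $|\hat f_1(\omega)|$. Hence
\[
\|\hat u\|_{\Omega^c}^2=\frac1p\sum_{j=0}^{p-1}\|\hat f_1\|_{\Omega[j]^c}^2
\ge\frac cp\sum_{j=0}^{p-1}\big(1-as_1-b\,\mu(\Omega[j])\big)\|u\|^2=c\,\theta_1\|u\|^2 .
\]
Each fiber is divided into two parts by $\Omega$. Let $V$ be the union of the smaller parts, with ties resolved in favor of $\Omega$. Then $\mu(V)\le\mu(\Omega)$ and $\|\hat u\|_V\le\|\hat u\|_{\Omega^c}$. By (\ref{eq:fiber}), $\hat u$ and $\hat v$ are orthogonal on every fiber, so their inner products over the two parts are opposite. With (\ref{eq:trace}) this gives
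\[
\Big|\int_{\Omega^c}\hat u\,\overline{\hat v}\,d\mu\Big|\le\|\hat u\|_V\|\hat v\|_V\le\sqrt\nu\,\|\hat u\|_{\Omega^c}\|v\| .
\]
Also $\|\hat v\|_{\Omega^c}^2\ge(1-\nu)\|v\|^2$. Therefore
\[
\|\hat f\|_{\Omega^c}^2\ge(1-2\nu)\|\hat u\|_{\Omega^c}^2+(\tfrac12-\nu)\|v\|^2 .
\]
Since $2\nu\theta_1\le a(s-s_1)$, we have $(1-2\nu)\theta_1\ge\theta$. Finally $\frac12-\nu\ge c\theta$, so the right side is at least $c\theta\|f\|^2$.
\end{IEEEproof}

\medskip
\begin{lemma}[Spikes almost equally distributed]\label{le:even}
Suppose that $D\triangleq a\sum_i(s_i-s/p)_+\le\eta$. If (\ref{eq:general}) holds on $H$, with weights $(pa,b/p)$, for every $S_i$ and all subsets of $\hat H$, then $g_G(S,\Omega)\ge c\theta$.
\end{lemma}

\begin{IEEEproof}
Take a unit vector $f$ supported in $S$ with $PQf=\lambda f$, and let $h=Qf/\sqrt\lambda$. Then $\|h\|=1$ and $\|h\|_{S^c}^2=g$. Each $h_i$ has spectrum in $\Omega[0]$. With $y_i=\min\{1,pas_i\}$, the hypothesis gives
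\[
g=\sum_i\|h_i\|_{S_i^c}^2\ge c\sum_i\Big(1-y_i-\frac bp\,\mu(\Omega[0])\Big)\|h_i\|^2 .
\]
The truncation in $y_i$ is allowed because a term with $y_i=1$ is nonpositive. We have $Y-\frac bp\mu(\Omega[0])=\frac bp\int(t-1)_+\,d\mu$. It therefore suffices to prove the pointwise bound
\begin{equation}\label{eq:point}
\sum_i(y_i-X)\,|\hat h_i(\omega)|^2\le\frac bp\,\big(t(\omega)-1\big)_+ .
\end{equation}

Fix $\omega$, and let $w=\sum_i|\hat h_i(\omega)|^2$. This is the mean of $|\hat h|^2$ over the fiber. Inverting (\ref{eq:fiber}) gives $|\hat h_i(\omega)|^2\le tw/p$, with equality if $t\le1$. As $\sum_iy_i\le pX$, this proves (\ref{eq:point}) for $t\le1$. For $t\ge2$ it shows that the left side of (\ref{eq:point}) is at most $w\min\{1,tD\}$.

To estimate $w$, write $f=u+v$, where $v$ is the part of $f$ on the cosets with $s_i>2s/p$. These cosets contain at most $2D/a$ points of $S$, so $|\hat v|^2\le2D/a$. The mean of $|\hat u|^2$ over the fiber is $\sum_i|\hat u_i(\omega)|^2\le2s/p$. Using $\lambda\ge1/2$ and $as\le1$, we obtain
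\[
w\le\frac2\lambda\Big(\frac{2s}p+\frac{2tD}{pa}\Big)\le\frac{8(1+tD)}{pa}.
\]
Thus, for $t\ge2$,
\[
w\min\{1,tD\}\le\frac{16\,tD}{pa}\le\frac{32\eta\,(t-1)}{pa}\le\frac bp\,(t-1).
\]
This proves (\ref{eq:point}).
\end{IEEEproof}

\subsection{A reduction with loss}
The next lemma eliminates the cosets in blocks, starting from those with the fewest spikes. It is a quantitative relative of the argument in~\cite{Mesh}, and the order of elimination resembles successive cancellation decoding~\cite{Ari}.

\medskip
\begin{lemma}\label{le:stair}
Partition $\{1,\dots,p\}$ into blocks $I_1,\dots,I_r$, and let $\tau_1\ge\dots\ge\tau_r\ge0$ and $0<\kappa\le1$. Suppose that, for each $j$,
\[
g_{\Z_p}(R,T)\ge\kappa\quad\text{whenever}\quad|R|\le|I_1|+\dots+|I_j|\ \text{ and }\ |T|\le\tau_j ,
\]
and that $\lambda_j\triangleq\max_{i\in I_j}\lambda_H(S_i,\Omega[\tau_j])<1$. Then
\begin{equation}\label{eq:stair}
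g_G(S,\Omega)\ge\frac\kappa2\prod_{j=1}^r\Big(1+\frac2\kappa\,\frac{\lambda_j}{1-\lambda_j}\Big)^{-1}.
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $f$ be a unit vector supported in $S$. Put $z_j(\omega)=\sum_{i\in I_j}|\hat f_i(\omega)|^2$, and let $e(\omega)$ be the mean of $1_{\Omega^c}|\hat f|^2$ over the fiber. The indices $j$ with $t(\omega)\le\tau_j$ form an initial segment, possibly empty. Apply (\ref{eq:two}) in $\Z_p$ to the vector in (\ref{eq:fiber}) and the cosets in these blocks. This gives
\begin{equation}\label{eq:col}
\sum_jz_j(\omega)\le\frac2\kappa\Big(e(\omega)+\sum_{j:\,t(\omega)>\tau_j}z_j(\omega)\Big).
\end{equation}
Let $u_j$ and $v_j$ be the integrals of $z_j$ over $\Omega[\tau_j]$ and over its complement. Let $E_j=\|\hat f\|_{\Omega^c}^2+\sum_{j'>j}u_{j'}$. Integrating (\ref{eq:col}) over $\{t\le\tau_j\}$ gives $v_j\le2E_j/\kappa$. The definition of $\lambda_j$ gives $u_j\le\lambda_j(u_j+v_j)$. Hence
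\[
E_{j-1}=E_j+u_j\le\Big(1+\frac2\kappa\,\frac{\lambda_j}{1-\lambda_j}\Big)E_j .
\]
Integrating (\ref{eq:col}) over all of $\hat H$ gives $E_0\ge\kappa/2$. Since $E_r=\|\hat f\|_{\Omega^c}^2$, the result follows.
\end{IEEEproof}

\subsection{Large prime factors}
To use Lemma~\ref{le:stair} for a large $p$, we need a value of $\kappa$ independent of $p$. We obtain it by comparison with $\Z$. For $R,T\subset\Z_p$, the number $\lambda(R,T)$ is the norm of the positive semidefinite matrix
\[
\big(\psi(x-y)\big)_{x,y\in R},\qquad\psi(u)=\frac1p\sum_{\xi\in T}e^{2\pi iu\xi/p}.
\]
Here $|\psi|\le\psi(0)=\mu(T)$ and $\sum_u|\psi(u)|^2=\mu(T)$. We first pass to a well-connected subset of $R$, a device familiar from additive combinatorics (see, e.g.,~\cite{Shk}).

\medskip
\begin{lemma}\label{le:doubling}
Let $K\ge1$ and $0<\kappa\le1/4$. If $|R|\,\mu(T)\le K$ and $\lambda(R,T)\ge1/2$, then some $R'\subset R$ satisfies $\lambda(R',T)\ge\lambda(R,T)-\kappa$ and $|R'-R'|\le C|R'|$, where $C$ depends only on $K$ and $\kappa$.
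\end{lemma}

\begin{IEEEproof}
Write $s=|R|$ and $\lambda(U)=\lambda(U,T)$. Choose $R'\subset R$ maximizing $\lambda(R')-\kappa|R'|/s$. Then $\lambda(R')\ge\lambda(R)-\kappa\ge1/4$, so $|R'|\ge s/(4K)$ by (\ref{eq:trace}).

Partition $R'$ into nonempty sets $U$ and $V$, and let $B$ be the norm of the $U\times V$ block of the matrix. Then $\lambda(R')$ is at most the larger eigenvalue of $\left(\begin{smallmatrix}\lambda(U)&B\\B&\lambda(V)\end{smallmatrix}\right)$. By this and the choice of $R'$,
\begin{equation}\label{eq:cut}
\sum_{x\in U,\,y\in V}|\psi(x-y)|^2\ge B^2\ge\big(\lambda(R')-\lambda(U)\big)\big(\lambda(R')-\lambda(V)\big)\ge\frac{\kappa^2|U||V|}{s^2}.
\end{equation}
The set $E=\{u:|\psi(u)|\ge\kappa/(2s)\}$ is symmetric, contains $0$, and has at most $4Ks/\kappa^2$ elements. Call $x,y\in R'$ neighbors if $x-y\in E$, and put $\rho=\kappa^2/(2K^2)$. Since $|\psi|\le K/s$, (\ref{eq:cut}) shows that $U\times V$ contains at least $\rho|U||V|$ pairs of neighbors. In particular, each point has at least $\rho|R'|$ neighbors, counting itself.

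Fix $x\in R'$, and let $U_1$ be its set of neighbors. Form $U_{j+1}$ by adding to $U_j$ all points with at least $\rho|U_j|/2$ neighbors in $U_j$. Each step adds at least a fraction $\rho/2$ of $R'\setminus U_j$. Once $|R'\setminus U_j|\le\rho|R'|/2$, the next step adds all remaining points. Thus $U_J=R'$ for some $J$ depending only on $\rho$.

Define $\phi_1=1_E$ and $\phi_{j+1}=\phi_j+s^{-1}\phi_j*1_E$, where convolution uses counting measure. A point added at step $j$ has at least $\rho^2s/(8K)$ neighbors in $U_j$. By induction,
\[
\phi_j(y-x)\ge\big(\rho^2/(8K)\big)^{j-1}\qquad(y\in U_j).
\]
As $x$ was arbitrary, $\phi_J\ge(\rho^2/(8K))^{J-1}$ on $R'-R'$. On the other hand, $\sum\phi_J\le s(1+4K/\kappa^2)^J$ and $s\le4K|R'|$. The bound on $|R'-R'|$ follows.
\end{IEEEproof}

\medskip
\begin{lemma}\label{le:prime}
Assume Theorem~\ref{th:general} for $G=\Z$. For all $K\ge1$ and $0<\beta<1$ there are $\kappa>0$ and $p_0$ such that $g_{\Z_p}(R,T)\ge\kappa$ whenever $p>p_0$ is prime, $|R||T|\le Kp$ and $|R|,|T|\le(1-\beta)p$.
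\end{lemma}

\begin{IEEEproof}
We may assume that $\lambda(R,T)\ge1/2$. By symmetry of the Fourier matrix we may also assume that $|R|\le|T|$, so $|R|\le\sqrt{Kp}$. The weights $a=\beta/(2|R|)$ and $b=(1-\beta)/\mu(T)$ are admissible for $\Z$, and $ab\ge\beta(1-\beta)/(2K)$. So there is $\kappa=\kappa(K,\beta)\in(0,1/4]$ with
\begin{equation}\label{eq:onZ}
\lambda_\Z(S,\Omega)\le1-3\kappa\quad\text{whenever }|S|\le|R|\text{ and }\mu(\Omega)=\mu(T).
\end{equation}
Take $R'$ from Lemma~\ref{le:doubling}. For large $p$, rectification places it in a progression with at most $\kappa p/(\pi K)$ terms. Translating and dilating $R'$, while dilating $T$ inversely, does not change $\lambda$. We may therefore regard $R'$ as a set of integers in $[0,\kappa p/(\pi K)]$.

Let $\Omega=\bigcup_{\xi\in T}[\xi/p,(\xi+1)/p)\subset\mathbb R/\Z$. Then $\lambda_\Z(R',\Omega)$ is the norm of the matrix on $R'$ with kernel
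\[
\int_\Omega e^{2\pi iu\omega}\,d\omega=\psi(u)\int_0^1e^{2\pi iuv/p}\,dv .
\]
For $u\in R'-R'$ this differs from $\psi(u)$ by at most $\mu(T)\pi|u|/p\le\kappa/|R|$. The two matrix norms thus differ by at most $\kappa$. By Lemma~\ref{le:doubling} and (\ref{eq:onZ}), the original pair has $\lambda\le1-3\kappa+2\kappa$.
\end{IEEEproof}

\subsection{Completion of the proof}
\begin{IEEEproof}[Proof of Theorem~\ref{th:general}]
We run the following argument first for $G=\Z$ and then for the class of finite groups. The first run uses only $p=2$ and does not use Lemma~\ref{le:prime}, so that lemma is available in the second.

\smallskip
{\em Step 1: induction on $\gamma$.} If $\gamma\ge1/4$ and $\theta>0$, then (\ref{eq:trace}) gives $\lambda\le4XY\le X+Y$. So $c=1$ works. Let $\gamma<1/4$ and $\eta=\gamma/32$. Assume that the theorem holds for $(1+\eta/4)\gamma$ with a constant $c'\le1$. We shall prove it for $\gamma$. This suffices, because finitely many iterations of $\gamma\mapsto\gamma+\gamma^2/128$ take any positive number above $1/4$.

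Let $(a',b')$ be admissible for a group in the class, with $a'b'\ge\gamma$. Multiplying both weights by $1+\eta/4$ and using the assumption, we find that
\begin{equation}\label{eq:slack}
a'|S'|+b'\mu(\Omega')\le1-\eta/2\quad\Longrightarrow\quad g(S',\Omega')\ge c_1\triangleq c'\eta/4 .
\end{equation}

\smallskip
{\em Step 2: induction on the size.} Let $c=\min\{1/4,c_1,c_2,c_3,c_4\}$. The constants $c_2,c_3,c_4>0$ are found below and depend only on $\gamma$ and $c'$; a constant that does not arise in the current run is omitted. We prove (\ref{eq:general}) for all admissible pairs with $ab\ge\gamma$, by induction on $|G|$, or on the diameter of $S$ when $G=\Z$.

We may assume that $\lambda\ge1/2$ and, by (\ref{eq:slack}), that $0<\theta\le\eta$. Then (\ref{eq:trace}) gives $XY\ge\gamma/2$, and hence $X\ge\gamma/2$. These assumptions exclude the trivial group, where $\lambda>0$ forces $\theta=1-a-b\le0$. If $G=\Z$ and $s=1$, then $g=1-\mu(\Omega)\ge\theta$.

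If $G=\Z$ and $b<2$, then $s\le2/\gamma$ and $\mu(\Omega^c)\ge1-Y\ge\gamma/2$. For an extremal unit vector $f$, we have $|\hat f|^2\le4g/\gamma$ on a set of measure at least $\gamma/4$. The Tur\'an--Nazarov inequality gives $1\le(4C_0/\gamma)^{4/\gamma}\cdot4g/\gamma$, that is, $g\ge c_2$.

In the remaining cases choose $H$ of prime index $p$, with $H=2\Z\cong\Z$ if $G=\Z$. Both $(a,b)$ and $(pa,b/p)$ are admissible for $H$. For finite groups, this is because $d$ and $pd$ divide $|G|$ whenever $d$ divides $|H|$. Both pairs have product $ab$, so the induction hypothesis applies to every $S_i$ with either pair. Lemmas~\ref{le:one} and~\ref{le:even} now finish the proof unless
\begin{equation}\label{eq:nondeg}
as_1<X-\eta\qquad\text{and}\qquad D>\eta .
\end{equation}

\smallskip
{\em Step 3: consequences of (\ref{eq:nondeg}).} Put $\beta=\eta/4$. The set $\{t\ge(1-\beta)p\}$ has measure at most $\mu(\Omega)/(1-\beta)$, and $as_i+Y/(1-\beta)\le1-\eta/2$. Applying (\ref{eq:slack}) with $(a,b)$ gives
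\begin{equation}\label{eq:top}
g_H\big(S_i,\{t\ge(1-\beta)p\}\big)\ge c_1\qquad\text{for all }i .
\end{equation}
Next let $i>(1-\eta/2)p$. Since the $s_j$ are nonincreasing,
\[
\eta<D=a\sum_j(s/p-s_j)_+\le(X-pas_i)_++\eta/2 .
\]
Thus $pas_i<X-\eta/2$. Also $\frac bp\mu(\Omega[0])\le Y$. Applying (\ref{eq:slack}) with $(pa,b/p)$ gives
\begin{equation}\label{eq:bottom}
g_H(S_i,\Omega[0])\ge c_1\qquad\text{for }i>(1-\eta/2)p .
\end{equation}
For finite groups, let $p_0\ge2$ come from Lemma~\ref{le:prime} with this $\beta$ and $K=1/\gamma$. For $\Z$, let $p_0=2$.

\smallskip
{\em Step 4: $p\le p_0$.} Apply Lemma~\ref{le:stair} with $I_j=\{j\}$ and $\tau_j=p-j$. By Theorem~\ref{th:mesh}, $g_{\Z_p}(R,T)>0$ if $|R|+|T|\le p$. There are finitely many such cases with $p\le p_0$, so $\kappa$ may be chosen depending only on $p_0$.

By (\ref{eq:top}) and (\ref{eq:bottom}), $1-\lambda_j\ge c_1$ for $j=1$ and $j=p$. For $1<j<p$, the pair $(ja,(p+1-j)b/p)$ is a convex combination of $(a,b)$ and $(pa,b/p)$, so it is admissible for $H$. Its product is at least $4\gamma/3$. Moreover $(p+1-j)\,\mu(\Omega[p-j])\le p\,\mu(\Omega)$. The assumption of Step~1 gives
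\[
1-\lambda_j\ge c'(1-jas_j-Y)=c'(\theta+X-jas_j).
\]
The numbers $X-jas_j$ are nonnegative, and at most one is smaller than $X/(p+1)$. Indeed, if this happens for $j$, then every $j'>j$ has $as_{j'}<X/(p+1)$, and so $X-j'as_{j'}>X/(p+1)$.

Hence every $1-\lambda_j$, with at most one exception, is at least $\min\{c_1,c'\gamma/(2p_0+2)\}$. The exceptional one is at least $c'\theta$. There are at most $p_0$ factors in (\ref{eq:stair}), so $g\ge c_3\theta$.

\smallskip
{\em Step 5: $p>p_0$.} Divide the indices $i\le(1-\eta/2)p$ into dyadic blocks $I_j\subset[2^{j-1},2^j)$, and put
\[
\tau_j=\min\{(1-\beta)p,\ Kp\,2^{-j}\}.
\]
Place the remaining indices in a last block with threshold $0$. The first hypothesis of Lemma~\ref{le:stair} holds for the dyadic blocks by Lemma~\ref{le:prime}. It is trivial for the last block, where $T$ is empty.

At most $\log_2(2K)$ blocks have $\tau_j=(1-\beta)p$. For these and for the last block, (\ref{eq:top}) and (\ref{eq:bottom}) give $1-\lambda_j\ge c_1$. For every other block, (\ref{eq:trace}) and Markov's inequality give
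\[
\lambda_j\le s_{2^{j-1}}\,\frac{p\,\mu(\Omega)}{\tau_j}=\frac{2^js_{2^{j-1}}\,\mu(\Omega)}K .
\]
By monotonicity, $2^{j-1}s_{2^{j-1}}\le s$ and $\sum_j2^{j-1}s_{2^{j-1}}\le2s$. Also $s\,\mu(\Omega)=XY/(ab)\le K/4$. So each of these $\lambda_j$ is at most $1/2$, and their sum is at most $1$. However many such blocks there are, their factors in (\ref{eq:stair}) have product at least $e^{-4/\kappa}$. Thus $g\ge c_4$.

In all cases $g\ge c\theta$, which completes both inductions.
\end{IEEEproof}

\section{Conclusion}
By~\cite{BJ}, a decomposition below the uniqueness limit has a finite noise amplification. For spikes and sines on any finite abelian group, we have determined when this amplification stays bounded as the dimension grows. For $k=O(\sqrt n)$ it has exact order $(1-2k/\spark(\Ab))^{-1/2}$, and for $n=2^r$ it is given by a closed formula. The best value of $c(L)$ in Theorem~\ref{th:main} is left open. By (\ref{eq:upper}) it decays at least exponentially in $L^2$, and the value supplied by our proof is far smaller than that.

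\begin{thebibliography}{99}
\bibitem{BJ} M.~Babaie-Zadeh and C.~Jutten, ``On the stable recovery of the sparsest overcomplete representations in presence of noise,'' arXiv:1006.0304, 2010.

\bibitem{DE} D.~L. Donoho and M.~Elad, ``Optimally sparse representation in general (nonorthogonal) dictionaries via $\ell^1$ minimization,'' {\em Proc. Natl. Acad. Sci. USA}, vol.~100, pp.~2197--2202, 2003.

\bibitem{Tao} T.~Tao, ``An uncertainty principle for cyclic groups of prime order,'' {\em Math. Res. Lett.}, vol.~12, pp.~121--127, 2005.

\bibitem{Mesh} R.~Meshulam, ``An uncertainty inequality for finite abelian groups,'' {\em European J. Combin.}, vol.~27, pp.~63--67, 2006.

\bibitem{DET} D.~L. Donoho, M.~Elad, and V.~Temlyakov, ``Stable recovery of sparse overcomplete representations in the presence of noise,'' {\em IEEE Trans. Inform. Theory}, vol.~52, pp.~6--18, 2006.

\bibitem{DN} L.~Demanet and N.~Nguyen, ``The recoverability limit for superresolution via sparsity,'' arXiv:1502.01385, 2015.

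\bibitem{DS} D.~L. Donoho and P.~B. Stark, ``Uncertainty principles and signal recovery,'' {\em SIAM J. Appl. Math.}, vol.~49, pp.~906--931, 1989.

\bibitem{GJ} S.~Ghobber and P.~Jaming, ``On uncertainty principles in the finite dimensional setting,'' {\em Linear Algebra Appl.}, vol.~435, 2011; arXiv:0903.2923.

\bibitem{Tropp} J.~A. Tropp, ``On the linear independence of spikes and sines,'' {\em J. Fourier Anal. Appl.}, vol.~14, 2008; arXiv:0709.0517.

\bibitem{BLM} A.~S. Bandeira, M.~E. Lewis, and D.~G. Mixon, ``Discrete uncertainty principles and sparse signal processing,'' {\em J. Fourier Anal. Appl.}, vol.~24, 2018; arXiv:1504.01014.

\bibitem{Naz} F.~L. Nazarov, ``Local estimates for exponential polynomials and their applications to inequalities of the uncertainty principle type,'' {\em St. Petersburg Math. J.}, vol.~5, pp.~663--717, 1994.

\bibitem{GR} B.~Green and I.~Z. Ruzsa, ``Sets with small sumset and rectification,'' {\em Bull. London Math. Soc.}, vol.~38, pp.~43--52, 2006.

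\bibitem{BLR} Y.~F. Bilu, V.~F. Lev, and I.~Z. Ruzsa, ``Rectification principles in additive number theory,'' {\em Discrete Comput. Geom.}, vol.~19, pp.~343--353, 1998.

\bibitem{Ari} E.~Ar{\i}kan, ``Channel polarization: a method for constructing capacity-achieving codes for symmetric binary-input memoryless channels,'' {\em IEEE Trans. Inform. Theory}, vol.~55, pp.~3051--3073, 2009.

\bibitem{Shk} I.~D. Shkredov, ``On sets with small doubling property,'' {\em Math. Notes}, vol.~84, 2008.
\end{thebibliography}

\end{document}
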